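# Privacy-preserving tracking without feedback: a characterization up to constant factors

Claude

*Autonomous unpublished manuscript*

*Abstract*—In the panda tracking problem of O'Kane, the set of possible locations of a target must always contain a ball of diameter $r_p$ and fit inside a ball of diameter $r_t$, while the target moves at most $\delta/2$ per step. Zhang and Shell analyzed the problem for a robot that re-aims its sensor after each observation, and asked which properties of a sensor make the task achievable. We answer this question for sequences of sensors that are fixed in advance. On the line, an unbounded grid of set-points suffices, with $r_t=3r_p$ at any speed and a suitable initial interval. In every dimension $n\ge2$, no fixed sequence of sensors with convex or uniformly bounded preimages succeeds, however small $r_p>0$ and however large $r_t$ may be. The sensors must be aliased: each output has to recur throughout the space. Conversely, aliasing can replace feedback. For time-varying sensors with $c+1$ outputs and preimages of arbitrary shape, starting from a ball of diameter $r_p$, the best tracking bound without feedback in dimension $n\ge2$ is
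$$\Theta\Big(r_p+\delta\max\Big\{1,\frac{n}{\log_2(c+1)}\Big\}\Big),$$
with absolute constants. Hence feedback gains at most a constant factor when there are at most $2^n$ outputs, whereas with sufficiently many outputs it gains a factor of order $1+\delta/r_p$.

## I. INTRODUCTION

A machine that watches over something can also betray it. When the machine may be compromised, the safest information is that which it never acquires, and so privacy becomes a question about sensors.

The *panda tracker problem* of O'Kane (2008) makes this question precise. A robot follows a panda, and a poacher reads everything that the robot measures. The set of locations consistent with the measurements must remain small enough to be useful and large enough to keep the animal safe. Zhang and Shell (2018) studied the one-dimensional problem in detail, measuring a sensor's power by its number of output classes. They also showed that some instances in higher dimensions are infeasible, because the panda is too fast to be tracked at all. They left open which properties of a sensor allow the task to be done.

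Their strategies rely on feedback: the robot computes where the panda might be, and then places the boundaries of its sensor so that no outcome reveals too much. Yet the actions can be very regular, and the simplest strategies repeat a single action forever. Can feedback be removed altogether? If so, the robot could be replaced by an installation that needs only a clock. The same installation would serve any number of separately observed pandas.

The answer depends on the dimension and on the shape of the sensor's preimages.

1) On the line, a grid of set-points suffices from a suitable initial interval (Example 1).
2) In dimension $n\ge2$, each output of a successful feedback-free sensor must eventually recur all over the space (Theorem 1). This excludes quadrant sensors, networks of them, grids and Voronoi partitions, for *every* choice of $r_p>0$, $r_t$ and $\delta>0$ (Corollary 1). Even with arbitrary preimages and unlimited outputs, one needs $r_t>\delta/2$ (Theorem 2).
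3) Sensors whose outputs do recur can succeed. We give an explicit planar example with eight outputs (Theorem 3), and a general construction that is optimal to within an absolute constant for all $n\ge2$ and all numbers of outputs (Theorems 4 and 5).

## II. RELATED WORK

The closest work is that of O'Kane (2008) and Zhang and Shell (2018), whose model and terminology we adopt. The latter authors point to the unbounded preimages of the quadrant sensor as a feature that lets a robot increase its uncertainty. Our results show that, without feedback, unboundedness is not enough.

Reporting a region in place of a position is known as spatial cloaking (Gruteser and Grunwald, 2003). Cheng et al. (2006) and Ghinita et al. (2009) observed that a bound on speed lets an attacker combine successive regions into a smaller one. Their remedies alter or delay each region in light of the previous one, which is feedback in our sense. Corollary 1 shows that this attack defeats every predetermined sequence of partitions into convex cells that keeps track of the user. Hiding a location among false ones is also an established idea (Kido et al., 2005). In our construction the false locations are produced by a deterministic sensor that the adversary knows completely. Other approaches to privacy with set-valued uncertainty appear in Wiese et al. (2016), Farokhi (2019) and Dawoud et al. (2023).

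Two of our ingredients come from estimation without privacy. Lemma 3 is the standard volume argument for data-rate limits (see Nair et al., 2007). Periodic quantizers were used to simplify observers by Sahai and Mitter (2006), and Lemma 4 is a variant of the periodic quantization of random projections due to Boufounos (2012). Such quantizers bound uncertainty from above. The difficulty here is to bound it from below as well, on every path and at every step. We know of no earlier impossibility theorem or construction for that requirement without feedback.

## III. FORMULATING THE OPEN-LOOP PANDA TRACKING PROBLEM

*Target motion model:* Put $s=\delta/2>0$. A *path* is a sequence $x_0,x_1,\ldots$ in $\mathbb R^n$ with $x_0\in\theta_0$ and $|x_k-x_{k-1}|\le s$, where $\theta_0$ is a known initial set. Norms are Euclidean, and $B(x,r)$ is the closed ball of radius $r$ about $x$.

*Sensor model:* A *sensor* is a function $\sigma$ on $\mathbb R^n$ with at most $c+1$ values, called its outputs, where $c\in\{1,2,\ldots,\infty\}$. A constant sensor is *blind*. The $c$ set-points of Zhang and Shell give a sensor on the line whose preimages are intervals. Their generalized quadrant sensor has $2^n$ convex preimages.

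*Notation and model:* If sensor $\sigma_k$ is used at stage $k$, the prior and posterior information states (I-states) are
$$\theta_k^-=\theta_{k-1}+B(0,s),\qquad \theta_k=\{x\in\theta_k^-:\sigma_k(x)=\sigma_k(x_k)\}.$$
Thus $\theta_k$ consists of the positions at stage $k$ of all paths that have produced the same outputs as the panda. Two conditions are imposed.

1) *Privacy Preserving Condition (PPC):* $\theta_k$ contains an open ball of diameter $r_p$.
2) *Target Tracking Condition (TTC):* $\theta_k$ lies in a closed ball of diameter $r_t$.

Throughout, $0<r_p\le r_t$.

**Definition 1.** A *strategy* chooses $\sigma_k$ as a function of the earlier outputs. A *schedule*, or open-loop strategy, is a sequence $\sigma_1,\sigma_2,\ldots$ that does not depend on them. A strategy is **PP** if the PPC holds at every stage of every path, and **TT** if the TTC does.

**Definition 2.** The *scale* of a problem $P_n=(\theta_0,r_p,r_t,\delta,c)$ is
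$$\Lambda=r_p+\delta\max\Big\{1,\frac n{\log_2(c+1)}\Big\},$$
where the fraction is zero if $c=\infty$.

## IV. LIMITS OF TRACKING WITHOUT FEEDBACK

### A. Roadmap of technical results

We begin with two easy benchmarks. We then show that a panda in two or more dimensions can reach a prescribed point, at a prescribed time, on the very edge of its I-state. The impossibility results for schedules follow from this. Section V constructs schedules, and Section VI puts the bounds together.

| Dimension | Feedback | Preimages | Outcome | Where |
|---|---|---|---|---|
| $n=1$ | no | intervals, $c=\infty$ | $r_t=3r_p$ suffices | Example 1 |
| any $n$ | yes | convex, $c$ large | $r_t=3r_p$ suffices if $\delta\ge r_p$ | Example 2 |
| $n\ge2$ | no | convex or uniformly bounded | impossible | Corollary 1 |
| $n\ge2$ | no | arbitrary | best $r_t$ is $\Theta(\Lambda)$ | Theorem 5 |

### B. Two benchmarks

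**Example 1.** *For $n=1$, $c=\infty$, $r_t=3r_p$ and any $\delta$, there is a **PP** and **TT** schedule with interval preimages, from a suitable initial interval.*

If $\delta\ge r_p$, let $j=1$ and $w=\delta/\lfloor\delta/r_p\rfloor$. Otherwise let $j=\lceil r_p/\delta\rceil$ and $w=j\delta$. Start from $(0,w]$. At stages $k$ divisible by $j$, use the set-points $ks+w\mathbb Z$, with cells closed on the right. At other stages be blind. Since $j\delta$ is a multiple of $w$, every prior that gets divided is a union of whole cells. All I-states therefore have length between $w\ge r_p$ and $w+(j-1)\delta<3r_p$.

**Example 2.** *For any $n$, if $\delta\ge r_p$, $c+1\ge(3+\delta/r_p)^n$ and $r_t=3r_p$, there is a **PP** and **TT** feedback strategy with convex preimages, from any $\theta_0$ satisfying both conditions.*

Choose a maximal family of disjoint open balls of diameter $r_p$ in the prior. By volume there are at most $c+1$ of them. Report the nearest center, breaking ties by index. Each posterior contains one of the balls. Every point of the prior lies in a closed ball of diameter $r_p$ within the prior, so by maximality it is within $3r_p/2$ of a center.

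### C. Arriving on the edge of the I-state

Fix $o\in\theta_0$. Let $N$ be the least integer for which
$$R:=Ns\ge 56^2\,r_t^3/r_p^2 .$$

**Lemma 1.** *Let $n\ge2$ and let the schedule be **TT**. If $|z-o|\le ks-4R$ and $u$ is a unit vector, then some path has $x_k=z$ and*
$$\theta_k\subseteq\{x:\langle x-z,u\rangle\le r_p/4\}.$$

*Proof:* The panda will run along two long segments, with a slight bend that uses up its spare time.

Put $\gamma=r_p/8$ and $y=z-(2R-\gamma)u$. Since $|y-o|\le(k-2N)s$, the panda can be at $y$ at stage $k-2N$. Let $\theta$ be its I-state at that stage. It contains $y$ and has diameter at most $r_t$.

Consider the distance to $\theta$ as a function on the sphere of radius $R$ about $z$. It is at most $R-\gamma$ at $z-Ru$, and more than $R$ at $z+Ru$. The sphere is connected because $n\ge2$, so it has a point $q$ with
$$\operatorname{dist}(q,\theta)=R-\gamma .$$
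Choose $p\in\theta$ with $|p-q|\le R$. Replace the path so far by one that has the same outputs and ends at $p$. Continue to $q$ in $N$ steps, and to $z$ in $N$ more.

Now take any $x\in\theta_k$. There are $p'\in\theta$ and $q'\in\theta_{k-N}$ with $|q'-p'|\le R$ and $|x-q'|\le R$. Set
$$\ell=|q-p'|,\qquad w=\frac{q-p'}{\ell},\qquad v=\frac{z-q}{R}.$$
Then $R-\gamma\le\ell\le R-\gamma+r_t$, and
$$R\langle v,u\rangle+\ell\langle w,u\rangle=\langle z-p',u\rangle\ge2R-\gamma-r_t .$$
Subtracting from $R+\ell$ gives $R|v-u|^2+\ell|w-u|^2\le4r_t$. As $\ell\ge R/2$,
$$|v-u|\le2\sqrt{r_t/R},\qquad |w-u|\le3\sqrt{r_t/R}.\tag{1}$$

The bound on speed gives
$$\langle q'-q,w\rangle=\langle q'-p',w\rangle-\ell\le\gamma$$
and
$$\langle x-z,v\rangle=\langle x-q',v\rangle+\langle q'-q,v\rangle-R\le\langle q'-q,v\rangle .$$
The TTC gives $|q'-q|\le r_t$ and $|x-z|\le r_t$. Hence, by (1),
$$\langle x-z,u\rangle\le\gamma+r_t|v-w|+r_t|u-v|\le\gamma+7r_t\sqrt{r_t/R}\le r_p/4.\quad∎$$

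**Lemma 2.** *Let $n\ge2$ and let the schedule be **PP** and **TT**. If $|z-o|\le ks-4R$ and $u$ is a unit vector, there is a point $z'$ with*
$$\sigma_k(z')=\sigma_k(z),\qquad |z'-z|\le r_t,\qquad\langle z'-z,u\rangle\ge r_p/2 .$$

*Proof:* Apply Lemma 1 with $-u$. The resulting I-state contains $z$ and lies in the half-space $\langle x-z,u\rangle\ge-r_p/4$. It also contains an open ball of diameter $r_p$, and some point $z'$ of that ball has $\langle z'-z,u\rangle\ge r_p/2$. Both $z$ and $z'$ belong to $\theta_k$, which gives the other two properties. ∎

Because $\sigma_k$ does not depend on the path, Lemma 2 can be applied again at $z'$ to the same sensor. This is where the absence of feedback is used.

### D. Main impossibility results

**Theorem 1.** *(Aliasing is necessary)* Let $n\ge2$, let the schedule be **PP** and **TT**, and put $\lambda=2r_t^2/r_p$. Let $r>0$ and $ks\ge3r+4R$. Then every output that $\sigma_k$ takes on $B(o,r)$ is also taken within distance $\lambda$ of each point of $B(o,r)$.

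*Proof:* Let $z,y\in B(o,r)$. If $|z-y|>\lambda$, apply Lemma 2 with $u$ pointing from $z$ to $y$. The point $z'$ has the same output as $z$, and
$$|z'-y|^2\le|z-y|^2-r_p|z-y|+r_t^2<|z-y|^2-r_t^2 .$$
Repeat with $z'$ in place of $z$. All the iterates lie in $B(y,2r)\subseteq B(o,3r)$, so the lemma continues to apply. After finitely many repetitions the distance to $y$ is at most $\lambda$. ∎

**Corollary 1.** *(Convex sensors need feedback)* Let $n\ge2$ and $0\le\Delta<\infty$. If each preimage of each sensor in a schedule is convex or has diameter at most $\Delta$, then the schedule is not both **PP** and **TT**, whatever the problem $P_n$.

*Proof:* Suppose that it is both. Put $r=\lambda+\Delta+r_t$ and $k_0=\lceil(3r+4R)/s\rceil$. For $k\ge k_0$, let $Q$ be the preimage of $\sigma_k$ that contains $o$. By Theorem 1, for each unit vector $u$ there is $y\in Q$ with $\langle y-o,u\rangle\ge\Delta+r_t$. Thus $Q$ has diameter greater than $\Delta$, and so it is convex. A point outside a convex set can be weakly separated from it by a hyperplane. Therefore $Q$ contains the open ball $U$ of radius $r_t$ about $o$.

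For a panda that rests at $o$, it follows that $\theta_{k_0+j}\supseteq U\cap B(o,js)$. This violates the TTC once $js>r_t/2$. ∎

These proofs use the two conditions only up to the stage under consideration. For convex preimages they therefore produce a violation within $O\big(1+r_t^3/(\delta r_p^2)\big)$ stages.

**Theorem 2.** *(More outputs cannot make up for speed)* If $n\ge2$, every **PP** and **TT** schedule has $r_t>\delta/2$, even when $c=\infty$.

*Proof:* Suppose $r_t\le s$, and fix $k$ with $ks\ge4R+r_t$. Starting at $o$, apply Lemma 2 repeatedly with a fixed $u$ until the point first leaves $B(o,r_t)$. This gives $z$ with $\sigma_k(z)=\sigma_k(o)$ and $r_t<|z-o|\le2r_t$.

Let the panda rest at $o$, step to the midpoint of $o$ and $z$ at stage $k-1$, and return to $o$ at stage $k$. Both $o$ and $z$ belong to $\theta_k$, contrary to the TTC. ∎

We also need the usual bound for few outputs, which holds with feedback and without privacy.

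**Lemma 3.** *If $c+1\le2^n$, every **TT** strategy has $r_t\ge n\delta/\log_2(c+1)$.*

*Proof:* Let $\beta=(c+1)^{1/n}$, and let $\rho_k$ be the radius of a ball with the same volume as the closure of $\theta_k$. The closure of the prior is covered by the closures of at most $c+1$ posteriors. By the Brunn–Minkowski inequality, some feasible output gives $\rho_k\ge(\rho_{k-1}+s)/\beta$. Choosing such outputs repeatedly shows that $r_t/2\ge s/(\beta-1)$. Finally, $2^t\le1+t$ on $[0,1]$, so $\beta-1\le\log_2(c+1)/n$. ∎

## V. ALIASED SENSORS PRESERVE PRIVACY

By Lemma 1, a schedule cannot prevent a sensor boundary from cutting a sliver off the I-state. It must arrange for the same output to occur on a whole ball elsewhere in the I-state. But these aliases must not persist far from the panda, or tracking is lost. We meet both demands by using readings in pairs. Every outcome of the first reading occurs near every point, and only the pair reveals a location.

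### A. An explicit schedule in the plane

**Theorem 3.** *(Eight outputs in the plane)* Let $n=2$, $c\ge7$ and $\kappa=s\lceil r_p/s\rceil$, so that $\kappa<r_p+\delta/2$. If $r_t\ge46\kappa$, a single schedule is **PP** and **TT** for every $\theta_0$ that satisfies the PPC and has diameter at most $17\kappa$.

*Proof:* Scale so that $\kappa=1$, and write points as $(\xi_1,\xi_2)$. Call $\lceil r_p/s\rceil$ consecutive stages a *tick*. In one tick the panda can move any distance up to 1. The schedule has a period of ten ticks. It is blind except at the ends of ticks 4, 5, 9 and 10, when it reports, respectively,
$$\lfloor\xi_1\rfloor\bmod7,\qquad\lfloor\xi_1\rfloor\bmod8,\qquad\lfloor\xi_2\rfloor\bmod7,\qquad\lfloor\xi_2\rfloor\bmod8 .$$
We examine a pair of readings of $\xi_1$; the argument for $\xi_2$ is the same. Strip $i$ is the set $i\le\xi_1<i+1$. Suppose the panda is in strip $i$ at the first reading and strip $j$ at the second, so that $|i-j|\le1$.

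*Privacy.* At the first reading, the prior includes a closed disk $K$ of radius 4 that contains the panda. Its projection $[\alpha,\alpha+8]$ spans seven whole strips. So $K$ contains an open disk of diameter 1 in a strip of each residue modulo 7, and the posterior $\theta$ satisfies the PPC.

We claim that the closure of $\theta$ meets the closure of a strip with index congruent to $j$ modulo 8.

- If $j=i$, the panda's position is such a point.
- If $j=i+1$ and $\alpha+8\ge i+1$, then $\theta$ has a limit point on the line $\xi_1=i+1$. If instead $\alpha+8<i+1$, then $K$, and hence $\theta$, meets strip $i-7$. This suffices because $i-7\equiv j\pmod 8$.
- If $j=i-1$ and $\alpha\le i$, then $\theta$ meets the line $\xi_1=i$. If instead $\alpha>i$, it meets strip $i+7$, and $i+7\equiv j\pmod 8$.

The open disk of radius 1 about the point just found lies in the prior at the second reading. It contains an open disk of diameter 1 inside the strip in question, so the PPC holds again. Blind stages only enlarge the I-state.

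*Tracking.* Suppose that the prior at the second reading has width at most 37 in the coordinate $\xi_1$. Let another path with the same outputs visit strips $i'$ and $j'$. Then $j-j'=8t$ for an integer $t$ with $|t|\le4$. Moreover, $j-j'$ is within 2 of $i-i'$, which is a multiple of 7. This excludes $|t|=3$ and $|t|=4$, so the posterior has width at most 17.

Widths grow by at most 2 per tick, so this width is again at most 37 ten ticks later. By induction, at every stage one coordinate has width at most 37 and the other has width at most 27. Since $37^2+27^2<46^2$, the TTC holds. ∎

Treating coordinates one at a time loses factors of $n$. The rest of this section gives a construction that loses only a constant and works with as few as two outputs.

### B. A code for position

**Lemma 4.** *There are an absolute constant $a\in(0,1]$ and an absolute positive integer $A$ with the following property. For each $n\ge1$ and $L>0$, with $M=An$, there are vectors $g_1,\ldots,g_M\in\mathbb R^n$ and partitions $\mathbb R=J_i^0\cup J_i^1$ such that*
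$$\sum_{i=1}^M\langle g_i,v\rangle^2\le|v|^2\quad\text{for all }v,\tag{2}$$
*and such that the error of a word $w\in\{0,1\}^M$ at a point $x$, defined by*
$$E(w,x)=\Big(\sum_{i=1}^M\operatorname{dist}\big(\langle g_i,x\rangle,J_i^{w_i}\big)^2\Big)^{1/2},$$
*satisfies*
$$E(w,x)+E(w,y)\ge aL\quad\text{whenever }L\le|x-y|\le2L.\tag{3}$$

*Proof:* By scaling the partitions we may take $L=1$. Partition $\mathbb R$ in two ways, by the parity of $\lfloor t/2\rfloor$ and by that of $\lfloor(t+1)/2\rfloor$. Choose one class from each, and let $e(t)$ be the sum of the distances from $t$ to the two classes. Up to translation, the classes are $[0,2)+4\mathbb Z$ and $[-1,1)+4\mathbb Z$, in which case
$$e(t)=\min\{1,\operatorname{dist}(t,[0,1]+4\mathbb Z)\}.$$
Consequently
$$e(t)+e(t')\ge\varphi(t-t'),\qquad\varphi(\tau):=\max\{0,\operatorname{dist}(\tau,4\mathbb Z)-1\}.\tag{4}$$
The function $\varphi$ is 1-Lipschitz with values in $[0,1]$. Let $\mu=\min_{1\le t\le2}\mathbb E\,\varphi(tZ)>0$, where $Z$ is a standard normal variable.

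Take $A$ even, and let $G$ be a $K\times n$ matrix of independent standard normal entries, where $K=M/2\ge n$. We use the bound
$$\Pr\big(\|G\|>\sqrt K+\sqrt n+t\big)\le e^{-t^2/2}\qquad(t>0)$$
for its operator norm (Davidson and Szarek, 2001, Theorem II.13). Thus $\|G\|\le3\sqrt K$ except with probability $e^{-K/2}$.

The annulus $1\le|v|\le2$ has a $(\mu/12)$-net of at most $(1+48/\mu)^n$ points. At each of them, Hoeffding's inequality shows that $K^{-1}\sum_i\varphi((Gv)_i)\ge\mu/2$ except with probability $e^{-K\mu^2/2}$. If $A$ is a large enough absolute constant, some $G$ satisfies all these bounds. For this $G$ the average is a 3-Lipschitz function of $v$, so it is at least $\mu/4$ on the whole annulus.

Use each row of $G$ twice, once with each partition. Divide the rows and the partitions by $3\sqrt M$ to obtain the $g_i$ and the $J_i^0,J_i^1$. Then (2) holds. Summing (4) over the rows and applying the Cauchy–Schwarz inequality gives
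$$3M\big(E(w,x)+E(w,y)\big)\ge K\mu/4 .$$
This is (3) with $a=\mu/24$. ∎

Let $\operatorname{code}(x)$ be the word $w$ with $\langle g_i,x\rangle\in J_i^{w_i}$ for all $i$. Then $E(\operatorname{code}(x),x)=0$. By (2), each function $E(w,\cdot)$ is 1-Lipschitz.

### C. Decoys and the general schedule

Define the absolute constants
$$\rho=2^A+1,\qquad d=2\rho+2,\qquad H=\rho+d+3,$$
$$S=H(1+3\cdot2^{A+2}),\qquad D=4S,\qquad L=11D/a,$$
and take the code of Lemma 4 for this $L$. Let $b=\lfloor\log_2(c+1)\rfloor$, or $b=M+1$ if $c=\infty$, and put $m=\lceil(M+1)/b\rceil$. Until Theorem 4 we assume that
$$r_p\le1,\qquad ms\le1.\tag{5}$$

*Rounds.* A *message* consists of one bit, its *flag*, and a word of $M$ bits. We shall define two message-valued functions $F_1,F_2$ on $\mathbb R^n$. *Burst $j$* consists of $m$ stages in which the sensor reports the bits of $F_j$ in turn, at most $b$ at a time, each evaluated at the panda's current position. The schedule repeats the following round:

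1) $\lceil D/s\rceil$ blind stages;
2) burst 1;
3) $\lceil d/s\rceil$ blind stages;
4) burst 2.

The positions occupied during burst $j$ form *trace $j$*. Since the panda moves, the message that is read may mix bits from different values of $F_j$. By (5), each trace has length at most 1, any point of one trace is within $d+3$ of any point of the other, and the panda travels at most $D+d+4\le2D$ in a round.

A pair of flags *selects* burst 1 if they are equal, and burst 2 otherwise. The *selected word* of a round is the word read in the burst selected by the two flags that were read. Only this word will be used for tracking.

*Placing the decoys.* We use the fact that a ball of radius $r$ contains at least $(r/t)^n$ points at mutual distances at least $t$, since balls of radius $t$ about a maximal such set cover it.

Choose a maximal $3S$-separated subset of $\mathbb R^n$, and call the balls of radius $S$ about its points *sites*. The sites are disjoint, and every ball of radius $D$ contains one. In each site choose $2^{M+2}$ disjoint balls $B(h,H)$. This is possible by the fact above, with $r=S-H$ and $t=3H$. Give these balls distinct labels
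$$(\alpha_1,\alpha_2,v)\in\{0,1\}\times\{0,1\}\times\{0,1\}^M.$$
Such a ball is a *decoy* if
$$E(v,h)\le4D.\tag{6}$$
The other balls play no further part.

The *core* of a decoy is $B(h,\rho)$, and its *inner ball* is $B(h,\rho+1)$. In the core choose $2^M$ disjoint open balls of diameter 1, called *cells*, one for each word. This is possible by the same fact, with $r=\rho-1$ and $t=1$. Finally, let $Q_h$ be the set of words each of whose bits agrees with the corresponding bit of $v$ or of $\operatorname{code}(h)$. This set is closed under mixing bits. By (6),
$$E(w,h)\le E(v,h)\le4D\quad\text{for all }w\in Q_h.\tag{7}$$

*The functions $F_1$ and $F_2$.* Outside all decoys, both flags are 0. Outside all inner balls, both words are $\operatorname{code}(x)$. Now consider a decoy whose label $(\alpha_1,\alpha_2,v)$ has flags selecting burst $j$, and let $j'$ be the other burst.

- The flag of $F_j$ is $\alpha_j$ throughout the decoy.
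- The flag of $F_{j'}$ is $\alpha_{j'}$ in the inner ball, and $1-\alpha_{j'}$ in the rest of the decoy.
- On the cell for a word $w$, the word of $F_{j'}$ is $w$. So is the word of $F_j$, provided that $w\in Q_h$.
- All other words in the inner ball are $\operatorname{code}(h)$.

The reversed flag in the second rule is the key to the construction. The words in a core may be misleading, but they can be selected only when *both* traces are close to that core.

### D. Analysis of the schedule

**Lemma 5.** *In each round of each path, with selected word $w$, one of the following holds.*

1) *$E(w,x)\le\rho+3$ at every point $x$ of the selected trace.*
2) *Both traces lie in $B(h,\rho+2)$ for some decoy with center $h$, the flags read are those of its label, and $w\in Q_h$.*

*Proof:* Let $j$ be the selected burst and $j'$ the other.

Suppose first that trace $j$ meets no core, and let $x$ be one of its points. Let $y_i$ be the position at which bit $i$ of $w$ is read. Each $y_i-x$ is a sum of the steps $\Delta_t$ of the trace, with coefficients in $\{0,1,-1\}$. The triangle inequality and (2) give
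$$\Big(\sum_i\langle g_i,y_i-x\rangle^2\Big)^{1/2}\le\sum_t\Big(\sum_i\langle g_i,\Delta_t\rangle^2\Big)^{1/2}\le\sum_t|\Delta_t|\le1 .$$
A bit read outside the inner balls agrees with $\operatorname{code}(y_i)$, so such bits contribute at most 1 to $E(w,x)$. The trace meets at most one inner ball, with center $h$ say. Bits read there agree with $\operatorname{code}(h)$, so they contribute at most $|h-x|\le\rho+2$. This proves the first alternative.

Suppose now that trace $j$ meets the core of a decoy with center $h$ and label $(\alpha_1,\alpha_2,v)$. Then trace $j$ lies in the inner ball and reads the flag $\alpha_j$. Trace $j'$ lies within $\rho+d+3=H$ of $h$, that is, inside the decoy.

If the label selected $j'$, the flag of $F_{j'}$ would be $\alpha_{j'}$ throughout the decoy. The flags read would then be those of the label and would select $j'$, a contradiction. So the label selects $j$.

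One flag and the selected burst determine the other flag, so burst $j'$ reads $\alpha_{j'}$. Within the decoy this is possible only in the inner ball. Hence trace $j'$ lies in $B(h,\rho+2)$. Finally, all words of $F_j$ in the inner ball belong to $Q_h$, and therefore so does their mixture $w$. ∎

**Lemma 6.** *If $\theta_0$ satisfies the PPC, the schedule is **PP**.*

*Proof:* Blind stages only enlarge the I-state. Suppose that, just before burst $j$, the I-state contains a cell on which $F_j$ equals the message about to be read. A panda resting in that cell would produce the same outputs, so the cell remains in the I-state throughout the burst. Since $r_p\le1$, it is enough to find such a cell for each burst.

Fix a round of a path, and let $x^\circ$ be the position at its start. Let $\alpha_1,\alpha_2$ be the flags read, and let $w$ be the selected word. Just before burst 1 the I-state contains $B(x^\circ,D)$, and hence a whole site.

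*Burst 1.* In this site, the ball labeled $(\alpha_1,1-\alpha_1,\operatorname{code}(x^\circ))$ satisfies (6), so it is a decoy. Its label selects burst 2. Its cells therefore display every message with flag $\alpha_1$ as a value of $F_1$, including the one that is read.

*Burst 2.* We claim that some decoy, with center $h$, has the flags $\alpha_1,\alpha_2$ in its label, has $w\in Q_h$, and is such that $B(h,\rho+2)$ meets the I-state at the end of burst 1. In the second alternative of Lemma 5, the decoy given there has these properties, as the panda's own position shows.

In the first alternative, take the ball labeled $(\alpha_1,\alpha_2,w)$ in the site above. Its center $h$ is within $3D$ of the selected trace, so $E(w,h)\le\rho+3+3D\le4D$. It is therefore a decoy, and $w\in Q_h$. One of its cells displays the first message: if burst 1 is selected, its word is $w$, and otherwise every word is displayed. That cell survives burst 1, which proves the claim.

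During the following blind stages the I-state expands by at least $d=2\rho+2$, so it comes to contain the whole core of this decoy. One cell of the core displays the second message: if burst 2 is selected, its word is $w\in Q_h$, and otherwise every word is displayed. ∎

**Lemma 7.** *If $\theta_0$ has diameter at most $L$, every I-state has diameter at most $2L$.*

*Proof:* Let $x$ be the position of a path at the end of a round, and let $w$ be its selected word. In the first alternative of Lemma 5, $E(w,x)\le\rho+d+6$. In the second, (7) gives $E(w,x)\le4D+\rho+2$. In either case $E(w,x)\le5D$.

Suppose the diameter is at most $L$ at the start of a round. During the round it is at most $L+4D\le2L$. Any two points $x,y$ of the final I-state are reached by paths with the same selected word $w$, so
$$E(w,x)+E(w,y)\le10D<aL .$$
By (3), $|x-y|<L$. The lemma follows by induction on the rounds. ∎

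**Theorem 4.** *(Aliasing can replace feedback)* There is an absolute constant $C\ge4$ with the following property. For all $n\ge1$, $c\ge1$ and $r_t\ge C\Lambda$, a single time-periodic schedule, with at most $c+1$ outputs per stage, is **PP** and **TT** for every $\theta_0$ that satisfies the PPC and has diameter at most $r_t/4$.

*Proof:* For finite $c$ we have $b\ge\frac12\log_2(c+1)$, and for $c=\infty$ we have $m=1$. Thus
$$m\le(2A+3)\max\Big\{1,\frac n{\log_2(c+1)}\Big\},$$
and so $\max\{r_p,ms\}\le(A+2)\Lambda$.

Put $C=4L(A+2)$, and choose the unit of length so that $r_t=4L$. Then (5) holds, and $\theta_0$ has diameter at most $L$. Lemma 6 gives the PPC. Lemma 7 gives the TTC, because a set of diameter at most $2L$ lies in a ball of diameter $4L$. ∎

## VI. THE GREATEST TRACKING PRECISION WITHOUT FEEDBACK

Given $n$, $r_p$, $\delta$ and $c$, let $r_t^\star$ be the infimum of the values of $r_t$ for which a **PP** and **TT** schedule exists when $\theta_0$ is a ball of diameter $r_p$.

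**Theorem 5.** *(Characterization)* For all $n\ge2$, $r_p>0$, $\delta>0$ and $c\in\{1,2,\ldots,\infty\}$,
$$\frac13\,\Lambda\ \le\ r_t^\star\ \le\ C\Lambda .$$
The lower bound holds for every initial I-state.

*Proof:* Theorem 4 gives the upper bound. For the lower bound, Theorem 2 and Lemma 3 give $\delta\max\{1,n/\log_2(c+1)\}\le2r_t$, and $r_p\le r_t$. ∎

The theorem shows when feedback is valuable in dimension $n\ge2$. If $c+1\le2^n$, or if $\delta\le r_p$, then Lemma 3 and the inequality $r_t\ge r_p$ force $r_t\ge\Lambda/2$ even with feedback. In these cases a schedule does as well as any robot, up to an absolute constant.

If $\delta\ge r_p$ and there are enough outputs, Example 2 attains $r_t=3r_p$ with feedback, whereas the best schedule has $r_t^\star=\Theta(\delta)$. Without feedback, the benefit of extra outputs thus ends, up to a constant factor, at the $2^n$ outputs of the generalized quadrant sensor. Example 1 shows that there is no such ceiling on the line.

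## VII. CONCLUSION AND FUTURE WORK

We have determined, up to absolute constants, how precisely a panda can be tracked in two or more dimensions when its privacy must be preserved and the sensors are fixed in advance. On the line, sensor boundaries can be kept aligned with the ends of the I-state forever. In higher dimensions a slight bend in the panda's path defeats any such alignment, and convex sensors need feedback. Aliasing is necessary to overcome this, and suitably designed aliasing is sufficient.

Several questions remain. The constant $C$ is very large, and the general construction uses a random code and intricate preimages; the best constant is unknown even in the plane. Our sensors are abstract, and a physical device would have to produce the aliased output directly, without first measuring the exact position. Finally, our schedules use a clock. We do not know whether a single aliased sensor, unchanged from one stage to the next, can both track the panda and protect it in the plane.

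## REFERENCES

Boufounos, P. T. (2012). Universal rate-efficient scalar quantization. *IEEE Transactions on Information Theory* 58(3).

Cheng, R., Zhang, Y., Bertino, E., and Prabhakar, S. (2006). Preserving user location privacy in mobile data management infrastructures. *Privacy Enhancing Technologies*.

Davidson, K. R., and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.

Dawoud, M. M., Liu, C., Alanwar, A., and Johansson, K. H. (2023). Differentially private set-based estimation using zonotopes. *European Control Conference*.

Farokhi, F. (2019). Noiseless privacy. arXiv:1910.13027.

Ghinita, G., Damiani, M. L., Silvestri, C., and Bertino, E. (2009). Preventing velocity-based linkage attacks in location-aware applications. *ACM SIGSPATIAL GIS*.

Gruteser, M., and Grunwald, D. (2003). Anonymous usage of location-based services through spatial and temporal cloaking. *MobiSys*.

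Kido, H., Yanagisawa, Y., and Satoh, T. (2005). An anonymous communication technique using dummies for location-based services. *International Conference on Pervasive Services*.

Nair, G. N., Fagnani, F., Zampieri, S., and Evans, R. J. (2007). Feedback control under data rate constraints: An overview. *Proceedings of the IEEE* 95(1).

O'Kane, J. M. (2008). On the value of ignorance: Balancing tracking and privacy using a two-bit sensor. *Workshop on the Algorithmic Foundations of Robotics*.

Sahai, A., and Mitter, S. (2006). The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems. *IEEE Transactions on Information Theory* 52(8).

Wiese, M., Oechtering, T. J., Johansson, K. H., Papadimitratos, P., Sandberg, H., and Skoglund, M. (2016). Secure estimation and zero-error secrecy capacity. arXiv:1612.05552.

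Zhang, Y., and Shell, D. A. (2018). Complete characterization of a class of privacy-preserving tracking problems. arXiv:1806.00114.
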